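\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\algbox}[1]{\par\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}

\title{Optimal pointwise and ergodic complexity of inexact proximal point
and Douglas-Rachford methods with prescribed tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a monotone inclusion can be solved when each resolvent is
computed only up to a prescribed tolerance, measured by
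$\varepsilon$-enlargements. We answer this for deterministic methods in an
infinite-dimensional Hilbert space and for an arbitrary list of stepsizes and
tolerances, which the method may use in any order. For errors in the inclusion
and a given initial gap, we find the exact minimax pointwise residual. If the
initial distance to a solution is given instead, we find it within the factor
$2/\sqrt3$. When errors in the equation are also allowed, as in the inexact
Douglas-Rachford method of Alves and Geremia, the corresponding factors are
$\sqrt2$ and $2$. The minimax restricted gap, which measures ergodic complexity,
is found exactly for both kinds of error. The results carry over to
two-operator splitting with arbitrary resolvent parameters. As a consequence,
if tolerance $\delta$ costs $1+\delta^{-p}$ at unit stepsize, the least total
cost of a residual $\rho$ is of order $\rho^{-1-p}$,
$\rho^{-2}\log^2(1/\rho)$ or $\rho^{-2p}$, according as $0<p<1$, $p=1$ or $p>1$.
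\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space. We are concerned with the
\emph{monotone inclusion problems}
\begin{equation}\label{eq:mip}
 0\in T(z)\qquad\text{and}\qquad 0\in A(z)+B(z),
\end{equation}
where $T$, $A$ and $B$ are maximal monotone and their resolvents are computed
by an inner solver that is stopped early. The usual analysis fixes an outer
method and finds tolerances under which its rate survives. We fix the
tolerances and ask for the best accuracy that any outer method can guarantee.
The answers are summarized in Subsection~\ref{sub:contrib}.

\subsection{Inexact proximal point (PP) methods}

A \emph{call} to $T$ consists of a point $z$, a stepsize $\lambda>0$ and a
tolerance $\delta\ge0$. An \emph{answer} is a triple $(x,v,\varepsilon)$ with
$\varepsilon\geq 0$ and $v\in T^\varepsilon(x)$, where $T^\varepsilon$ is the
enlargement \eqref{eq:enl}. Writing $e:=\lambda v+x-z$, we require one of
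\begin{align}
 &e=0,\qquad \varepsilon\le\delta, \tag{I}\\
 &\norm{e}^2+2\lambda\varepsilon\le 2\lambda\delta. \tag{H}
\end{align}
Type (I) allows an error in the \emph{inclusion} only. It arises, for instance,
when a projection is computed by the Frank-Wolfe method. Type (H) also allows
an error in the equation. Its left-hand side is the error measure of the
\emph{hybrid} proximal extragradient (HPE) method \cite{SS,MS}.

\subsection{The inexact Douglas-Rachford splitting (DRS) method of Alves and Geremia}

The DRS method \cite{LM} with parameter $\gamma>0$ is the PP method with unit
stepsizes for the maximal monotone operator \cite{EB}
\begin{equation}\label{eq:S}
 S=\{(y+\gamma b,\ \gamma a+\gamma b)\mid a\in A(y),\ b\in B(x),\
 \gamma a+y=x-\gamma b\}.
\end{equation}
Alves and Geremia \cite{AG} combine exact resolvents of $A$ with answers of
type (H) for $B$. Their tolerance $\tau=2\gamma\delta$ is reduced by null steps.
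They reach a residual $\rho$ in $O(\rho^{-2})$ iterations in the pointwise
sense and in $O(\rho^{-1})$ iterations in the ergodic sense, and $\tau$ may
fall to the order of $\rho^2$ along the way. This raises the question of how
many subproblems have to be solved, and how accurately.

\subsection{The main contributions of this work}\label{sub:contrib}

All lower bounds below concern deterministic methods in infinite dimension.
For simplicity take $N$ calls with unit stepsizes and tolerances
$\delta_{(1)}\le\dots\le\delta_{(N)}$, to be used in any order.

First, suppose that the answers are of type (I) and that the starting point
satisfies $0\in T^\Delta(z_0)$. The smallest value of
$\norm{z-(T+I)^{-1}z}^2$ that a method can guarantee at its output $z$ is
exactly
\begin{equation}\label{eq:unit}
 \frac{\Delta}{N+1}+\sum_{n=1}^N\frac{\min\{\Delta,\delta_{(n)}\}}{n(n+1)}.
\end{equation}
So the $n$th most accurate subproblem enters with weight $1/(n(n+1))$.
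Theorem~\ref{th:point} proves this for arbitrary stepsizes. It also covers
type (H) and a bound on the initial distance. In those cases we do not obtain
the exact residual, but determine it within a factor of at most $2$.

Second, Theorem~\ref{th:erg} gives the exact minimax restricted gap for both
types of answer. The optimal method is an HPE iteration whose relaxation
parameter is an explicit function of the tolerance.

Third, Theorem~\ref{th:split} shows that the same values govern splitting
methods, even if these change their resolvent parameters freely. For type (I),
both resolvents may be inexact.

Finally, Theorem~\ref{th:cost} determines the order of the least total cost
when tolerance $\delta$ costs $1+\delta^{-p}$ and the tolerances are chosen
adaptively. For type (I) and $p\ge1$ it gives the leading constant.

\subsection{Most related works}

For exact resolvents and a fixed stepsize, the optimal residual bound is due to
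Kim \cite{Kim} and Lieder \cite{Lie}, and the matching lower bound to Park and
Ryu \cite{PR}. Yoon, Kim, Suh and Ryu \cite{YKSR} found a second optimal method,
Dual-OHM. With exact answers and unit stepsizes our Algorithm~1 is Dual-OHM,
and the weights $1/(n(n+1))$ occur in their proof. Algorithm~2 follows the
ergodic analyses of \cite{MS,MSim}.

For inexact resolvents, pointwise bounds that are optimal up to logarithms
appear in \cite{AMS,Dia}. Yang et al.\ \cite{YLHLT} keep the $O(1/k)$ rate of a
Halpern iteration under a weighted summability condition on the errors. Bounded
errors are treated in \cite{LMT}. The minimax study \cite{JSY} comments on
inexactness but leaves the optimal tolerance aside. In convex minimization,
error accumulation is studied in \cite{DGN}, and tight bounds for particular
inexact methods are given in \cite{BTB,LH}. We know of no earlier minimax result
for monotone inclusions with a general list of tolerances.

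Our main new tool is an adversary that answers the calls one at a time while
keeping $\inner{x_i-x_j}{v_i-v_j}\ge-|\varepsilon_i-\varepsilon_j|$. Each answer
comes from a minimax argument of Debrunner-Flor type \cite{DF}, and the operator
is constructed only at the end. Interpolation was used for exact lower bounds
in convex minimization by Drori and Taylor \cite{DT}.

\section{Preliminaries and background materials}

\subsection{General notation and $\varepsilon$-enlargements}

Operators are identified with their graphs. We write
$J_{\mu T}=(\mu T+I)^{-1}$ and $t_+=\max\{t,0\}$. The
\emph{$\varepsilon$-enlargement} \cite{BIS} of a maximal monotone $T$ is
\begin{equation}\label{eq:enl}
 T^\varepsilon(x)=\{v\mid \inner{x-x'}{v-v'}\ge-\varepsilon\ \
 \forall (x',v')\in T\}.
\end{equation}
By maximality, $T^0=T$, and the set in \eqref{eq:enl} is empty if
$\varepsilon<0$.

Let $\pi$ be a probability vector, $\bar x=\sum_j\pi_jx_j$ and
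$\bar v=\sum_j\pi_jv_j$. Expanding both sides shows that, for all $x,v\in\HH$,
\begin{equation}\label{eq:cov}
 \sum_j\pi_j\inner{x-x_j}{v-v_j}
 =\inner{x-\bar x}{v-\bar v}+\sum_{i<j}\pi_i\pi_j\inner{x_i-x_j}{v_i-v_j}.
\end{equation}
This identity underlies the transportation formula of \cite{BSS}. We use it
for both the upper and the lower bounds.

\subsection{Schedules, methods and measures of accuracy}

A \emph{schedule} is a list $(\lambda_k,\delta_k)$, $1\le k\le N$, of stepsizes
and tolerances. A \emph{method} is a deterministic procedure that makes at most
one call for each entry and then returns a point. The order of the entries, the
points called and the output may depend in any way on earlier answers.

Fix $z_0\in\HH$. For $\Delta,d>0$ we consider two classes of maximal monotone
operators:
\begin{itemize}
\item[] $\mathcal G(\Delta)$: those with $0\in T^\Delta(z_0)$
(initial gap at most $\Delta$);
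\item[] $\mathcal D(d)$: those with a zero within distance $d$ of $z_0$.
\end{itemize}
For a fixed $\mu>0$, the \emph{pointwise} and \emph{ergodic} measures of
accuracy are
\[
 r_\mu(z)=\frac{\norm{z-J_{\mu T}z}}{\mu},\qquad
 \gap_d(x)=\sup\{\inner{v'}{x-x'}\mid (x',v')\in T,\ \norm{x'-z_0}\le d\}.
\]
The \emph{minimax value} of a measure on a class is the infimum over methods of
its supremum over all operators in the class and all admissible answers. The
method knows the schedule and the class.

The schedule enters the pointwise results through
\begin{equation}\label{eq:Phi}
 \Gamma(s)=\sum_{k:\,\delta_k\le s}\lambda_k,\qquad
 \Phi(\Delta)=\int_0^\Delta\frac{ds}{\mu+\Gamma(s)},\qquad
 \Psi(\Delta)=\int_0^\Delta(\mu+\Gamma(s))\,ds.
\end{equation}
If $\mu=1$ and $\lambda_k\equiv1$, then
$\Psi(\Delta)=\Delta+\sum_k(\Delta-\delta_k)_+$. In that case $\Phi(\Delta)$
equals \eqref{eq:unit}, because
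$\frac1{m+1}=\frac1{N+1}+\sum_{m<n\le N}\frac1{n(n+1)}$, and $n>\Gamma(s)$
holds exactly when $\delta_{(n)}>s$.

For the ergodic results we put
\begin{equation}\label{eq:psi}
 \psi(\epsilon,\delta)=
 \begin{cases}
  4(\epsilon-\delta)_+ & \text{for type (I)},\\
  2(\epsilon-\delta)_+ & \text{for type (H), if }\epsilon\le2\delta,\\
  \bigl(2\sqrt\epsilon-\sqrt{2\delta}\bigr)^2
   & \text{for type (H), if }\epsilon\ge2\delta.
 \end{cases}
\end{equation}
As a function of $\epsilon$, it is continuous, vanishes on $[0,\delta]$, and
then increases strictly to infinity.

\section{Two inexact PP methods and their iteration complexity}

\subsection{A method for the pointwise residual}

The first method keeps one triple, updates it by the transportation formula,
and extrapolates from it to choose the next call.

\algbox{\textbf{Algorithm 1. An inexact PP method for the residual}
\begin{itemize}
\item[(0)] Let $\kappa=1$ for type (I) and $\kappa=1/2$ for type (H). Set
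$\Lambda_k=\mu+\kappa\sum_{j>k}\lambda_j$ for $0\le k\le N$, and
$(\bar x_0,\bar v_0,\bar\varepsilon_0)=(z_0,0,\Delta)$. For $k=1,\dots,N$ do
steps 1 and 2.
\item[(1)] Call $T$ at $\bar x_{k-1}+(\lambda_k-2\Lambda_{k-1})\bar v_{k-1}$
with $(\lambda_k,\delta_k)$, and receive $(x_k,v_k,\varepsilon_k)$.
\item[(2)] With $t_k=\kappa\lambda_k/\Lambda_{k-1}$, set
\begin{align*}
 (\bar x_k,\bar v_k)&=(1-t_k)(\bar x_{k-1},\bar v_{k-1})+t_k(x_k,v_k),\\
 \bar\varepsilon_k&=(1-t_k)\bar\varepsilon_{k-1}+t_k\varepsilon_k
 +t_k(1-t_k)\inner{x_k-\bar x_{k-1}}{v_k-\bar v_{k-1}}.
\end{align*}
\item[(3)] Return $z=\bar x_N-\mu\bar v_N$.
\end{itemize}}

The calls and the output do not depend on $\Delta$, which only enters the
numbers $\bar\varepsilon_k$.

\begin{proposition}\label{pr:up}
Let $z$ be the output of Algorithm 1, let $\rho=r_\mu(z)$, and put
\[
 E=\sum_{k=1}^N\Bigl(\frac1{\Lambda_k}-\frac1{\Lambda_{k-1}}\Bigr)\delta_k .
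\]
\begin{itemize}
\item[\rm(a)] If $T\in\mathcal G(\Delta)$, then
$\bar v_N\in T^{\bar\varepsilon_N}(\bar x_N)$ and
$\rho^2\le\norm{\bar v_N}^2+\bar\varepsilon_N/\mu\le\Delta/\Lambda_0+E$.
\item[\rm(b)] If $T\in\mathcal D(d)$, then $\rho^2\le d\rho/\Lambda_0+E$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $U_k=\norm{\bar v_k}^2+\bar\varepsilon_k/\Lambda_k$, let
$p_k=v_k-\bar v_{k-1}$, and let $e_k$ be the equation error of the $k$th answer.
Step 1 gives
\[
 x_k-\bar x_{k-1}=e_k-\lambda_kp_k-2\Lambda_{k-1}\bar v_{k-1}.
\]
Since $\Lambda_k=(1-t_k)\Lambda_{k-1}$, step 2 then gives
\begin{align*}
 U_k-U_{k-1}
 &=2t_k\inner{\bar v_{k-1}}{p_k}+t_k^2\norm{p_k}^2
  +\frac{t_k}{\Lambda_{k-1}}\inner{x_k-\bar x_{k-1}}{p_k}
  +\frac{t_k}{\Lambda_k}\varepsilon_k\\
 &=\frac{t_k}{\Lambda_{k-1}}
  \Bigl[\inner{e_k}{p_k}-(1-\kappa)\lambda_k\norm{p_k}^2\Bigr]
  +\frac{t_k}{\Lambda_k}\varepsilon_k .
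\end{align*}
The bracket vanishes for type (I), and is at most $\norm{e_k}^2/(2\lambda_k)$
for type (H). In both cases $U_k-U_{k-1}\le t_k\delta_k/\Lambda_k$. As
$t_k/\Lambda_k=1/\Lambda_k-1/\Lambda_{k-1}$, we obtain
\begin{equation}\label{eq:U}
 U_N\le\Delta/\Lambda_0+E.
\end{equation}

Next take $(x,v)\in T$ and set
$Q_k=\inner{\bar x_k-x}{\bar v_k-v}+\bar\varepsilon_k$. By \eqref{eq:cov},
\[
 Q_k=(1-t_k)Q_{k-1}+t_k\bigl[\inner{x_k-x}{v_k-v}+\varepsilon_k\bigr]
 \ge(1-t_k)Q_{k-1}.
\]
Hence
\begin{equation}\label{eq:Q}
 \frac{Q_N}{\mu}\ge\frac{Q_0}{\Lambda_0}
 =\frac{\Delta-\inner{z_0-x}{v}}{\Lambda_0}.
\end{equation}
For the particular pair $x=J_{\mu T}z$, $v=(z-x)/\mu$, we have
$\bar x_N-x=\mu(\bar v_N+v)$, and therefore $Q_N/\mu=U_N-\rho^2$.

In case (a), the right-hand side of \eqref{eq:Q} is nonnegative for every
$(x,v)\in T$. This gives the inclusion and $\rho^2\le U_N$. In case (b), let
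$z^*$ be a zero with $\norm{z_0-z^*}\le d$. Monotonicity gives
$\inner{z_0-x}{v}\le\inner{z_0-z^*}{v}\le d\rho$ for the particular pair, so
$\rho^2\le U_N+(d\rho-\Delta)/\Lambda_0$. Both claims now follow from
\eqref{eq:U}.
\end{proof}

\subsection{A method for the ergodic gap}

Let $N\ge1$, and let $\epsilon^*$ be the unique solution of
\begin{equation}\label{eq:estar}
 \sum_{k=1}^N\lambda_k\,\psi(\epsilon^*,\delta_k)=d^2 .
\end{equation}

\algbox{\textbf{Algorithm 2. An inexact PP method for the gap}
\begin{itemize}
\item[(0)] Discard the entries with $\delta_k\ge\epsilon^*$ and renumber the
others. Let $\kappa_k=1$ for type (I) and
$\kappa_k=\max\{1/2,\,1-\sqrt{\delta_k/(2\epsilon^*)}\}$ for type (H).
Set $h_k=\kappa_k\lambda_k$.
\item[(1)] For each $k$, call $T$ at $z_{k-1}$ with $(\lambda_k,\delta_k)$,
receive $(x_k,v_k,\varepsilon_k)$, and set $z_k=z_{k-1}-2h_kv_k$.
\item[(2)] Return $\bar x=\sum_kh_kx_k/\sum_kh_k$.
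\end{itemize}}

\begin{proposition}\label{pr:uperg}
The output of Algorithm 2 satisfies $\gap_d(\bar x)\le\epsilon^*$.
\end{proposition}

\begin{proof}
Let $(x',v')\in T$ with $\norm{x'-z_0}\le d$. We have
$\inner{v'}{x_k-x'}\le\inner{v_k}{x_k-x'}+\varepsilon_k$ and
$x_k=z_{k-1}+e_k-\lambda_kv_k$. Expanding $\norm{z_k-x'}^2$ therefore gives
\[
 4h_k\inner{v'}{x_k-x'}\le\norm{z_{k-1}-x'}^2-\norm{z_k-x'}^2+4h_kc_k,
\]
where $c_k=\varepsilon_k+\inner{e_k}{v_k}-(1-\kappa_k)\lambda_k\norm{v_k}^2$.
If $\kappa_k=1$, then $e_k=0$ and $c_k\le\delta_k$. If $1/2\le\kappa_k<1$, then
\[
 c_k\le\varepsilon_k+\frac{\norm{e_k}^2}{4(1-\kappa_k)\lambda_k}
 \le\frac{\delta_k}{2(1-\kappa_k)}.
\]
The last expression equals $\delta_k$ when $\kappa_k=1/2$, and
$(1-\kappa_k)\epsilon^*$ when $\kappa_k>1/2$. In every case
$4\kappa_k(\epsilon^*-c_k)\ge\psi(\epsilon^*,\delta_k)$. The discarded entries
contribute nothing to \eqref{eq:estar}, so summation gives
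\[
 4\sum_kh_k\bigl(\inner{v'}{x_k-x'}-\epsilon^*\bigr)
 \le d^2-\sum_k\lambda_k\psi(\epsilon^*,\delta_k)=0. \qedhere
\]
\end{proof}

\section{Lower bounds and optimality of the two methods}

From now on $\HH$ is infinite-dimensional. By translation, we take $z_0=0$ in
the lower bounds.

For Section~\ref{sec:split} we need more general calls. A \emph{metric call} is
a tuple $(z,M,\lambda,\delta)$, where $M$ is a bounded, self-adjoint, positive
operator and $\lambda>0$ is an eigenvalue of $M$ of infinite multiplicity. Its
equation error is $Mv+x-z$. Ordinary calls have $M=\lambda I$. In the next two
propositions, $\Phi$ and $\Psi$ are computed from the pairs
$(\lambda_k,\delta_k)$ actually used. These need not be announced in advance.

\begin{proposition}\label{pr:adv}
Let $\Delta\ge0$. There is a rule that answers successive metric calls with
triples $(x_k,v_k,\varepsilon_k)$, having no equation error and
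$\varepsilon_k\le\delta_k$, such that the following holds. After any finite
number of calls, and for any $z\in\HH$, some maximal monotone $T$ satisfies:
\begin{itemize}
\item[\rm(a)] $v_k\in T^{\varepsilon_k}(x_k)$ for all $k$;
\item[\rm(b)] $0\in T^\Delta(0)$, and $T$ has a zero $z^*$ with
$\norm{z^*}^2=\Psi(\Delta)$;
\item[\rm(c)] $r_\mu(z)^2\ge\Phi(\Delta)$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{pr:adverg}
Let $\epsilon\ge0$ and fix a type. There is a rule that answers successive
metric calls with triples $(x_k,v_k,\varepsilon_k)$, whose equation errors lie
in $\ker(M_k-\lambda_kI)$ and which obey the condition of that type, such that
the following holds. After any finite number of calls, and for any $x\in\HH$
and $\eta>0$, there are a maximal monotone $T$ and $(x',v')\in T$ with:
\begin{itemize}
\item[\rm(a)] $v_k\in T^{\varepsilon_k}(x_k)$ for all $k$;
\item[\rm(b)] $0\in T(x')$ and
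$\norm{x'}^2=\eta^2+\sum_k\lambda_k\psi(\epsilon,\delta_k)$;
\item[\rm(c)] $\inner{v'}{x-x'}=\epsilon$.
\end{itemize}
\end{proposition}

The proofs are in Subsections~\ref{sub:adv} and~\ref{sub:adverg}. We first
derive the main results.

\begin{theorem}[\textbf{optimal pointwise complexity}]\label{th:point}
Fix a schedule and $\mu>0$.
\begin{itemize}
\item[\rm(a)] On $\mathcal G(\Delta)$, the minimax value of $r_\mu^2$ for type
{\rm(I)} equals
\[
 \Phi(\Delta)=\int_0^\Delta\frac{ds}{\mu+\sum_{k:\,\delta_k\le s}\lambda_k}.
\]
For type {\rm(H)} it lies in $[\Phi(\Delta),2\Phi(\Delta)]$.
\item[\rm(b)] Given $d>0$, define $\Delta$ by $\Psi(\Delta)=d^2$. On
$\mathcal D(d)$, the minimax value of $r_\mu^2$ lies in
$[\Phi(\Delta),\frac43\Phi(\Delta)]$ for type {\rm(I)}, and in
$[\Phi(\Delta),4\Phi(\Delta)]$ for type {\rm(H)}.
\end{itemize}
The upper bounds hold for Algorithm 1, run on the entries with
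$\delta_k<\Delta$ in order of nonincreasing tolerance.
\end{theorem}

\begin{proof}
For the lower bounds, run the method against the rule of
Proposition~\ref{pr:adv} and let $z$ be its output. Answers of type (I) are also
of type (H). Leaving entries unused can only increase $\Phi$ and decrease $\Psi$.

For the upper bounds, number the retained entries so that
$\delta_0:=\Delta>\delta_1\ge\dots\ge\delta_N\ge\delta_{N+1}:=0$. On
$[\delta_{k+1},\delta_k)$ we have $\mu+\kappa\Gamma(s)=\Lambda_k$. Summation by
parts gives
\[
 \frac\Delta{\Lambda_0}+E=\sum_{k=0}^N\frac{\delta_k-\delta_{k+1}}{\Lambda_k}
 =\int_0^\Delta\frac{ds}{\mu+\kappa\Gamma(s)}\le\frac{\Phi(\Delta)}\kappa .
\]
With Proposition~\ref{pr:up}(a), this proves (a). In (b) we have
$d^2=\Psi(\Delta)\le\Delta\Lambda_0/\kappa$, so
$d\rho-\Delta\le d^2\rho^2/(4\Delta)\le\Lambda_0\rho^2/(4\kappa)$.
Proposition~\ref{pr:up}(b) now yields
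\[
 \rho^2\le\frac{\Phi(\Delta)}\kappa+\frac{d\rho-\Delta}{\Lambda_0}
 \le\frac{\Phi(\Delta)}\kappa+\frac{\rho^2}{4\kappa}.
\]
Thus $\rho^2\le4\Phi(\Delta)/(4\kappa-1)$.
\end{proof}

\begin{theorem}[\textbf{optimal ergodic complexity}]\label{th:erg}
Fix a nonempty schedule and $d>0$. For either type, the minimax value of
$\gap_d$ on $\mathcal D(d)$ is the solution $\epsilon^*$ of \eqref{eq:estar},
and Algorithm 2 is optimal.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{pr:uperg}. If $0\le\epsilon<\epsilon^*$,
then $\sum_k\lambda_k\psi(\epsilon,\delta_k)<d^2$. For any method,
Proposition~\ref{pr:adverg} with small $\eta$ gives $T\in\mathcal D(d)$ and
admissible answers for which the output has gap at least $\epsilon$.
\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item If $v\in T^\varepsilon(x)$, testing \eqref{eq:enl} at the resolvent of
$x-\mu v$ gives $r_\mu(x-\mu v)^2\le\norm v^2+\varepsilon/\mu$. Hence, for type
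(I) on $\mathcal G(\Delta)$, the number $\Phi(\Delta)$ is also the exact minimax
value of $\norm v^2+\varepsilon/\mu$ among methods that must return such a
triple. This is a weighted form of the termination criterion of \cite{MS}.

\item With exact answers, Propositions~\ref{pr:up}(b) and~\ref{pr:adv} give the
exact minimax residual $d/(\mu+\sum_k\lambda_k)$ on $\mathcal D(d)$. For
$\mu=1$ and unit stepsizes this is the value in \cite{Kim,Lie,PR}.

\item Take $\mu=1$, unit stepsizes, fixed $d$, and $\delta_k=k^{-a}$ with $a>0$.
The equation $\Psi(\Delta)=d^2$ gives $\Delta=\Theta(N^{-1}+N^{-a})$, so by
\eqref{eq:unit} the minimax residual is $\Theta(N^{-\min\{1,a/2\}})$. The exact
rate therefore survives if and only if $a\ge2$. An answer locates the resolvent
within $\sqrt{2\delta_k}$ (see \eqref{eq:close}). Applied to this bound, the
summability condition of \cite{YLHLT} requires $a>4$. Their method, however,
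needs neither enlargements nor a known horizon.

\item By Proposition~\ref{pr:up}(b), tolerances $\delta_{(n)}=O(n^b/N^2)$ with
a fixed $b<1$ already give the rate $O(1/N)$. Only the last few subproblems need
accuracy of order $N^{-2}$.

\item For type (H) and $\epsilon^*/2\le\delta_k<\epsilon^*$, Algorithm 2 takes
the unrelaxed extragradient step of \cite{SS,AG}. It over-relaxes more accurate
answers, and tends to a reflection as $\delta_k\to0$.
\end{enumerate}

\subsection{Proof of Proposition \ref{pr:adv}}\label{sub:adv}

Start with $(x_0,v_0,\varepsilon_0)=(0,0,\Delta)$. At the $k$th call
$(z_k,M_k,\lambda_k,\delta_k)$, set $\varepsilon_k=\min\{\delta_k,\Delta\}$.
Choose a unit vector $u_k$ with $M_ku_k=\lambda_ku_k$ that is orthogonal to
$z_k$ and to all earlier $x_j$, $v_j$ and $u_j$. For nonnegative
$\phi\in L^2(0,\Delta)$, define
\[
 g_k(\phi)=\sum_{i=1}^k
 \Bigl(\lambda_i\int_{\varepsilon_i}^\Delta\phi^2\Bigr)^{1/2}u_i .
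\]
We choose the answers so that, for all $0\le i,j\le k$ and all such $\phi$,
\begin{align}
 \inner{x_i-x_j}{v_i-v_j}&\ge-|\varepsilon_i-\varepsilon_j|,\label{eq:inv1}\\
 \inner{v_j}{g_k(\phi)}&\ge\int_{\varepsilon_j}^\Delta\phi .\label{eq:inv2}
\end{align}
Both hold for $k=0$. Suppose that they hold for $k-1$. Since $u_k\perp v_j$,
inequality \eqref{eq:inv2} remains true for $j<k$.

\smallskip\noindent\emph{Choice of the answer.}
Put $x(v)=z_k-M_kv$ and consider the continuous concave functions
\[
 q_j(v)=\inner{x(v)-x_j}{v-v_j}+|\varepsilon_k-\varepsilon_j|,
 \qquad 0\le j<k .
\]
Let $\pi$ be a probability vector on $\{0,\dots,k-1\}$, with means $\bar x$ and
$\bar v$. Define
\[
 \theta(s)=\sum_{j:\,\varepsilon_j>s}\pi_j,\qquad
 \beta=\Bigl(\frac1{\lambda_k}\int_{\varepsilon_k}^\Delta\theta^2\Bigr)^{1/2},
 \qquad v_\pi=\bar v+\beta u_k .
\]
By \eqref{eq:inv2} and the Cauchy-Schwarz inequality, every $\phi\ge0$ satisfies
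\begin{equation}\label{eq:member}
 \inner{v_\pi}{g_k(\phi)}
 \ge\int_0^\Delta(1-\theta)\phi+\int_{\varepsilon_k}^\Delta\theta\phi
 \ge\int_{\varepsilon_k}^\Delta\phi .
\end{equation}
The choice of $u_k$ gives
$\inner{x(v_\pi)-\bar x}{v_\pi-\bar v}=-\lambda_k\beta^2$. Writing each distance
as the length of an interval, we also have
\[
 \sum_{i<j}\pi_i\pi_j|\varepsilon_i-\varepsilon_j|
 =\int_0^\Delta\theta(1-\theta),\qquad
 \sum_j\pi_j|\varepsilon_k-\varepsilon_j|
 =\int_0^{\varepsilon_k}(1-\theta)+\int_{\varepsilon_k}^\Delta\theta .
\]
Hence \eqref{eq:cov} and \eqref{eq:inv1} imply
\[
 \sum_j\pi_jq_j(v_\pi)
 \ge-\lambda_k\beta^2+\int_0^{\varepsilon_k}(1-\theta)^2
 +\int_{\varepsilon_k}^\Delta\theta^2\ge0 .
\]
By Lemma~\ref{lm:minimax}, some $v_k$ in the closed convex hull of the vectors
$v_\pi$ has $q_j(v_k)\ge0$ for all $j<k$. Answer with $v_k$ and $x_k=x(v_k)$.
Then \eqref{eq:inv1} holds. The linear inequalities \eqref{eq:member} pass to
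the closed convex hull, so \eqref{eq:inv2} holds too.

\smallskip\noindent\emph{Construction of $T$.}
After $N$ calls, apply the rule once more to the call $(z,\mu I,\mu,0)$, and
write $g=g_{N+1}$. The $u_k$ are orthonormal, so
\[
 \norm{g(\phi)}^2=\int_0^\Delta(\mu+\Gamma)\phi^2 .
\]
Let $z^*=-g(1)$, so that $\norm{z^*}^2=\Psi(\Delta)$. Using \eqref{eq:inv1}
with $i=0$ and \eqref{eq:inv2} with $\phi\equiv1$, we get
\[
 \inner{x_j-z^*}{v_j}\ge-(\Delta-\varepsilon_j)+(\Delta-\varepsilon_j)=0
 \qquad(0\le j\le N+1).
\]
Lemma~\ref{lm:ext} therefore applies to the triples $(x_j,v_j,\varepsilon_j)$,
$0\le j\le N+1$, together with $(z^*,0,0)$. The resulting $T$ satisfies (a)
and (b).

Since $\varepsilon_{N+1}=0$, we have $r_\mu(z)=\norm{v_{N+1}}$. Taking
$\phi=1/(\mu+\Gamma)$ in \eqref{eq:inv2} gives
$\Phi(\Delta)\le\norm{v_{N+1}}\sqrt{\Phi(\Delta)}$, which implies (c). \qed

\subsection{Proof of Proposition \ref{pr:adverg}}\label{sub:adverg}

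At the $k$th call choose $u_k$ as in Subsection~\ref{sub:adv}, and set
\[
 (\alpha_k,\varepsilon_k)=
 \begin{cases}
  (0,\min\{\delta_k,\epsilon\})
   &\text{for type (I), or if }\epsilon\le\delta_k,\\
  \bigl(\sqrt{2\lambda_k(\epsilon-\delta_k)},\,2\delta_k-\epsilon\bigr)
   &\text{for type (H), if }\delta_k<\epsilon\le2\delta_k,\\
  \bigl(\sqrt{2\lambda_k\delta_k},\,0\bigr)
   &\text{for type (H), if }\epsilon>2\delta_k.
 \end{cases}
\]
The equation error will be $\alpha_ku_k$, which is admissible. Let
$\omega_k=\sqrt{\lambda_k\psi(\epsilon,\delta_k)}$. In each case,
$0\le\varepsilon_k\le\epsilon$ and
\begin{equation}\label{eq:omega}
 \alpha_k+\omega_k=2\sqrt{\lambda_k(\epsilon-\varepsilon_k)} .
\end{equation}
Put $w_k=-\sum_{i\le k}\omega_iu_i$. For $1\le i,j\le k$, we maintain
\eqref{eq:inv1} and
\begin{equation}\label{eq:inv3}
 \inner{x_j-w_k}{v_j}\ge\epsilon-\varepsilon_j .
\end{equation}
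For $j<k$, passing from $w_{k-1}$ to $w_k$ does not affect \eqref{eq:inv3}.

\smallskip\noindent\emph{Choice of the answer.}
Put $x(v)=z_k+\alpha_ku_k-M_kv$. With this $x(v)$, define $q_j$ for
$1\le j<k$ as before, and let
\[
 q_0(v)=\inner{x(v)-w_{k-1}}{v}+\omega_k\inner{u_k}{v}
 -(\epsilon-\varepsilon_k).
\]
The conditions required of the $k$th answer are exactly $q_j(v_k)\ge0$ for
$0\le j<k$.

Let $\pi$ be a probability vector on the pairs
$(w_{k-1},0),(x_1,v_1),\dots,(x_{k-1},v_{k-1})$, with means $\bar x$ and
$\bar v$. Define
\[
 a(s)=\sum_{j\ge1:\,\varepsilon_j\le s}\pi_j,\quad
 b(s)=\sum_{j\ge1:\,\varepsilon_j>s}\pi_j,\quad
 \beta=\pi_0\sqrt{\frac{\epsilon-\varepsilon_k}{\lambda_k}},\quad
 v_\pi=\bar v+\beta u_k .
\]
Then $a+b+\pi_0=1$ and
$\inner{x(v_\pi)-\bar x}{v_\pi-\bar v}=\beta(\alpha_k-\lambda_k\beta)$.
From \eqref{eq:cov}, \eqref{eq:inv1} and \eqref{eq:inv3},
\begin{align*}
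 \sum_j\pi_jq_j(v_\pi)\ge{}&\beta(\alpha_k-\lambda_k\beta+\pi_0\omega_k)\\
 &+\int_0^{\varepsilon_k}(\pi_0a-ab+a)
 +\int_{\varepsilon_k}^\epsilon(\pi_0a-ab+b-\pi_0).
\end{align*}
The first integrand is nonnegative. The second equals
$(1-a)(b-\pi_0)=b^2-\pi_0^2$, so its integral is at least $-\lambda_k\beta^2$.
By \eqref{eq:omega}, the whole expression is at least
\[
 \beta(\alpha_k+\pi_0\omega_k-2\lambda_k\beta)=\beta(1-\pi_0)\alpha_k\ge0 .
\]
Lemma~\ref{lm:minimax} supplies $v_k$, and we set $x_k=x(v_k)$.

\smallskip\noindent\emph{Construction of $T$.}
After $N$ calls, take a unit vector $u$ orthogonal to $x$, to $w_N$ and to all
$x_j$ and $v_j$. Set $x'=w_N-\eta u$ and $v'=(\epsilon/\eta)u$. Then
$\inner{v'}{x-x'}=\inner{v'}{x_j-x'}=\epsilon$, and $x'$ has the stated norm.
By \eqref{eq:inv3},
\[
 \inner{x_j-x'}{v_j-v'}\ge-\varepsilon_j,\qquad \inner{x_j-x'}{v_j}\ge0 .
\]
Apply Lemma~\ref{lm:ext} to the answers together with $(x',v',0)$ and
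$(x',0,0)$. \qed

\section{Optimal inexact Douglas-Rachford splitting}\label{sec:split}

We turn to the second problem in \eqref{eq:mip}, and measure accuracy through
$T=S$ with $\mu=1$. Thus $r_1(z)$ is the length of an exact DRS step from $z$.
Replacing $(A,B)$ by $(\gamma A,\gamma B)$ multiplies all tolerances by
$\gamma$, so we may assume $\gamma=1$. The next lemma is contained in the proof
of \cite[Proposition 3.2]{AG} when $\varepsilon_a=0$.

\begin{lemma}\label{lm:S}
If $a\in A^{\varepsilon_a}(y)$, $b\in B^{\varepsilon_b}(x)$ and $a+y=x-b$, then
$a+b\in S^{\varepsilon_a+\varepsilon_b}(y+b)$.
\end{lemma}

\begin{proof}
Let $(x',y',a',b')$ define a point of $S$ as in \eqref{eq:S}. Since $x=y+a+b$
and $x'=y'+a'+b'$,
\[
 \inner{y+b-y'-b'}{a+b-a'-b'}=\inner{y-y'}{a-a'}+\inner{x-x'}{b-b'}
 \ge-\varepsilon_a-\varepsilon_b. \qedhere
\]
\end{proof}

In particular, let $A=\partial f$, $B=\partial g$ and $z_0=x_0+b_0$. Then
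$S\in\mathcal G(\Delta)$ whenever the duality gap
$f(x_0)+g(x_0)+f^*(-b_0)+g^*(b_0)$ is at most $\Delta$.

\algbox{\textbf{Algorithm 3. Inexact DRS versions of Algorithms 1 and 2}

\smallskip
Run either algorithm with unit stepsizes, answering a call at $z$ as follows.
\begin{itemize}
\item[(1)] Call $B$ at $z$ with stepsize $1$, and receive $(x,b,\varepsilon_b)$.
\item[(2)] Call $A$ at $x-b$ with stepsize $1$, and receive
$(y,a,\varepsilon_a)$ of type (I).
\item[(3)] Return $(y+b,\ a+b,\ \varepsilon_a+\varepsilon_b)$.
\end{itemize}}

A \emph{splitting method} is a deterministic method that calls $A$ and $B$
separately. It chooses the points, the order \emph{and the stepsizes} freely.
We consider two settings.
\begin{itemize}
\item[(S1)] The resolvents of $A$ are exact and free. There are $N$ calls to
$B$, with tolerances $\delta_1,\dots,\delta_N$, all of type (I) or all of
type (H).
\item[(S2)] There are $N$ calls of type (I) to each operator, with tolerances
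$\delta^A_1\le\dots\le\delta^A_N$ and $\delta^B_1\le\dots\le\delta^B_N$. We put
$\delta_n=\delta^A_n+\delta^B_n$.
\end{itemize}

\begin{theorem}[\textbf{optimal complexity of inexact splitting}]\label{th:split}
In both settings, the minimax statements of Theorems~\ref{th:point}
and~\ref{th:erg} hold for splitting methods, with $\mu=1$ and the schedule
$(1,\delta_n)_{n\le N}$. The worst case is taken over all maximal monotone $A$
and $B$ for which $S$ lies in the given class. The upper bounds hold for
Algorithm 3.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:S}, step 3 returns an answer for $S$. Its equation error is
$b+x-z$, the error of the call to $B$. In (S2) we pair $\delta^A_n$ with
$\delta^B_n$. This proves the upper bounds.

\smallskip\noindent\emph{Lower bounds in (S1).}
Fix a closed subspace $V$ such that $V$ and $V^\perp$ are infinite-dimensional,
with orthogonal projections $P$ and $P^\perp$. Let $A$ be the normal cone of
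$V$. Given a maximal monotone $T$, let $B$ be its partial inverse \cite{Spi}.
Its graph is the image of $T$ under
\begin{equation}\label{eq:swap}
 (\xi,v)\mapsto(x,b)=(P\xi+P^\perp v,\ Pv+P^\perp\xi).
\end{equation}
This linear involution preserves the pairing $\inner\xi v$. It therefore
preserves maximal monotonicity and maps $T^\varepsilon$ onto $B^\varepsilon$.
In \eqref{eq:S} we have $y=P(x-b)$ and $a=P^\perp(x-b)$. Hence
$(y+b,a+b)=(\xi,v)$, that is, $S=T$.

Translate a call to $B$ at $z$ with stepsize $\nu$ into the metric call with the
same tolerance and
\[
 z'=Pz+\nu^{-1}P^\perp z,\qquad M=\nu P+\nu^{-1}P^\perp,\qquad
 \lambda=\min\{\nu,\nu^{-1}\}.
\]
Answer it by the rule of Proposition~\ref{pr:adv} or~\ref{pr:adverg}, and apply
\eqref{eq:swap}. If $e'=Mv+\xi-z'$, then the equation error for $B$ is
$e=Pe'+\nu P^\perp e'$. Since $Me'=\lambda e'$, we have
$\norm e^2/\nu=\norm{e'}^2/\lambda$, so the answer is admissible.

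Finally, every $\lambda$ is at most $1$. Decreasing the stepsizes can only
increase $\Phi$ and decrease $\Psi$ and $\sum_k\lambda_k\psi(\epsilon,\delta_k)$.
The lower bounds follow as in Theorems~\ref{th:point} and~\ref{th:erg}.

\smallskip\noindent\emph{Lower bounds in (S2).}
Let $\ell$ stand for $\Delta$ in the pointwise case, and for some
$\epsilon\in(0,\epsilon^*)$ in the ergodic case. Extend both tolerance lists by
$0$ at index $0$ and by $\infty$ at index $N+1$. Let $m$ be the largest index
with $\delta_m\le\ell$. Choose
$\ell_A\in[\delta^A_m,\delta^A_{m+1}]$ and
$\ell_B\in[\delta^B_m,\delta^B_{m+1}]$ with $\ell_A+\ell_B=\ell$. For every
$1\le n\le N$,
\begin{equation}\label{eq:add}
\begin{aligned}
 \min\{\ell,\delta_n\}&=\min\{\ell_A,\delta^A_n\}+\min\{\ell_B,\delta^B_n\},\\
 (\ell-\delta_n)_+&=(\ell_A-\delta^A_n)_++(\ell_B-\delta^B_n)_+ .
\end{aligned}
\end{equation}

Write $\HH=\HH_1\oplus\HH_2$ with both summands infinite-dimensional. On
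$\HH_1$ use the construction above, with parameter $\ell_B$. On $\HH_2$ use it
with $A$ and $B$ exchanged, and with parameter $\ell_A$. The normal cone
components are answered exactly. The two rules accept any sequence of calls,
so they can run side by side. Let $T_1$ and $T_2$ be the operators they produce.

On $\HH_2$, formula \eqref{eq:S} gives
$(y+b,a+b)=(Py-P^\perp a,\ Pa-P^\perp y)$. Hence $S=T_1\times RT_2R$, where
$R=P-P^\perp$ is an isometry of $\HH_2$. If the output is $(z^1,z^2)$, present
$z^1$ to the first rule and $Rz^2$ to the second.

The initial gaps, the squared distances, the squared residuals and the pairings
in Proposition~\ref{pr:adverg}(c) add over the two summands. By
\eqref{eq:unit} and \eqref{eq:add}, their bounds add up to those for the
schedule $(1,\delta_n)$ with parameter $\ell$.
\end{proof}

For comparison with \cite[Theorem 3.5]{AG}, we restore $\gamma$ and use the
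tolerance $\tau$ of that paper, which bounds
$\norm{\gamma b+x-z}^2+2\gamma\varepsilon_b$.

\begin{corollary}\label{cor:AG}
Suppose that the resolvent of $A$ is exact, that $S\in\mathcal D(d)$ with $d$
known, and let $\rho,\epsilon>0$. Run the pointwise version of Algorithm 3, for
type {\rm(H)}, with $N=\lceil8d/\rho\rceil$ and $\tau=\rho^2/4$. Then execute
its steps 1 and 2 at the output, with
$\tau=\min\{\rho^2/4,2\gamma\epsilon\}$. The result satisfies
\[
 a\in A(y),\quad b\in B^{\varepsilon_b}(x),\quad
 \gamma\norm{a+b}=\norm{x-y}\le\rho,\quad \varepsilon_b\le\epsilon .
\]
\end{corollary}

\begin{proof}
The calls to $S$ have tolerance $\delta=\tau/2$. In Proposition~\ref{pr:up}(b)
we have $\Lambda_0\ge4d/\rho$ and $E\le\rho^2/8$. So $r=r_1(z)$ satisfies
$r^2\le\rho r/4+\rho^2/8$, and $r\le\rho/2$.

Let $(\xi,v,\varepsilon)$ be the last answer for $S$, with equation error $e$,
and let $g=z-J_Sz$. Testing \eqref{eq:enl} at $(z-g,g)$ gives
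$\norm{v-g}^2\le\inner e{v-g}+\varepsilon$. Hence
\begin{equation}\label{eq:close}
 \norm{v-g}^2\le\norm e^2+2\varepsilon\le2\delta=\tau .
\end{equation}
Since $v=\gamma(a+b)=x-y$ and $\varepsilon=\gamma\varepsilon_b$, the claims
follow.
\end{proof}

No null steps are needed, and $\epsilon$ affects only the last subproblem. The
Tseng-type inner solver of \cite{AG} returns answers of type (H)
\cite[Proposition 4.2]{AG}. The corollary therefore also bounds the number of
outer iterations for their four-operator problem, under their assumptions.

\section{The optimal total cost of the inner iterations}

Fix $d,p>0$. Suppose that a call with unit stepsize and tolerance $\delta$ costs
$1+\delta^{-p}$. A deterministic method with \emph{budget} $W$ chooses its
tolerances adaptively and may never spend more than $W$. Let $W(\rho)$ be the
infimum of the budgets that allow $r_1(z)\le\rho$ to be guaranteed on
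$\mathcal D(d)$. Put
\[
 c_n=\frac1{n(n+1)},\qquad
 H_p(m)=\Bigl(\sum_{n=1}^mc_n^{\,p/(p+1)}\Bigr)^{p+1}.
\]
Then $H_p(m)=\Theta(m^{1-p})$ for $p<1$, $H_1(m)\sim\log^2m$, and
$H_p(\infty)<\infty$ for $p>1$.

\begin{theorem}[\textbf{optimal total cost}]\label{th:cost}
For answers of type {\rm(I)}, as $\rho\to0$,
\[
 W(\rho)=
 \begin{cases}
  \Theta(\rho^{-1-p}) & \text{if }0<p<1,\\
  (1+o(1))\,\rho^{-2}\log^2(1/\rho) & \text{if }p=1,\\
  (1+o(1))\,H_p(\infty)\,\rho^{-2p} & \text{if }p>1.
 \end{cases}
\]
For type {\rm(H)} the orders of growth are the same. These statements also hold
for splitting methods with free exact resolvents of $A$, when each call to $B$
costs $1+\delta^{-p}$ whatever its stepsize.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Fix $\eta\in(0,1)$ and let $N=\lceil d/(\eta\rho)\rceil$.
Choose $\delta_{(n)}$ proportional to $c_n^{-1/(p+1)}$, with
$\sum_{n\le N}c_n\delta_{(n)}=(1-\eta)\rho^2$. Run Algorithm 1 in order of
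decreasing tolerance. Proposition~\ref{pr:up}(b) gives
$r_1^2\le\eta\rho\,r_1+(1-\eta)\rho^2$, so $r_1\le\rho$. The cost is
\[
 N+H_p(N)\bigl((1-\eta)\rho^2\bigr)^{-p}.
\]
Let $\rho\to0$ and then, for $p\ge1$, let $\eta\to0$. For type (H), the weights
in $E$ are $2/((n+1)(n+2))\le2c_n$, and $\Lambda_0\ge N/2$. It suffices to
double $N$ and to halve $\sum_nc_n\delta_{(n)}$.

\smallskip\noindent\emph{Lower bounds.}
Suppose that budget $W$ suffices and that $\rho\le d/2$. Define $\Delta$ by
$\Delta(1+W\Delta^p)=d^2$, and answer by the rule of Proposition~\ref{pr:adv}.
Let $m$ be the number of calls with tolerance below $\Delta$. Then
$m\le W\Delta^p$, so $\Psi(\Delta)\le(m+1)\Delta\le d^2$. The resulting operator
is thus in $\mathcal D(d)$, and
\begin{equation}\label{eq:cost}
 \rho^2\ge\Phi(\Delta)=\frac\Delta{m+1}+\sum_{n=1}^mc_n\delta_{(n)} .
\end{equation}
In particular $\rho^2\ge\Delta^2/d^2$. Hence $\Delta\le d\rho\le d^2/2$ and
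$W\Delta^{1+p}\ge d^2/2$. This gives $W\ge\frac12d^2(d\rho)^{-1-p}$, which
settles the case $p<1$.

Let $p\ge1$. H\"older's inequality and \eqref{eq:cost} give
\[
 W\ge\sum_{n=1}^m\delta_{(n)}^{-p}\ge H_p(m)\rho^{-2p},\qquad
 m+1\ge\frac\Delta{\rho^2}\ge\rho^{-2}\Bigl(\frac{d^2}{2W}\Bigr)^{1/(1+p)} .
\]
By the upper bound, we need only consider $W=O(\rho^{-2p}\log^2(1/\rho))$. Then
$m+1\ge\rho^{-2/(1+p)+o(1)}$, and the asymptotics of $H_p$ give the claim.

For splitting methods, use Algorithm 3 and the reduction for (S1) in the proof
of Theorem~\ref{th:split}. The equality in \eqref{eq:cost} then becomes ``$\ge$''.
\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item Multiplying the pointwise iteration bound of \cite{AG} by the cost of a
tolerance of order $\rho^2$ gives $O(\rho^{-2-2p})$.

\item Let $B$ be the normal cone of a compact convex set. The Frank-Wolfe method
produces an answer of type (I) with $O(1+1/\delta)$ linear minimizations
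\cite{Jag}. With exact resolvents of $A$, Algorithm 3 then reaches residual
$\rho$ with $O(\rho^{-2}\log^2(1/\rho))$ linear minimizations.

\item The lower bound treats the inner solver as a black box with the stated
price. It does not rule out savings from warm starts or from other access to
the operators.
\end{enumerate}

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lm:minimax}
Let $q_0,\dots,q_m$ be continuous concave functions on $\HH$. Suppose that for
each probability vector $\pi$ there is $v_\pi$ with
$\sum_j\pi_jq_j(v_\pi)\ge0$, and that these vectors lie in a bounded subset of a
finite-dimensional subspace. Then their closed convex hull $K$ contains a point
$v$ with $q_j(v)\ge0$ for all $j$.
\end{lemma}

\begin{proof}
The set $K$ is compact and convex. The function $\sum_j\pi_jq_j(v)$ is
continuous, concave in $v$ and linear in $\pi$. By the minimax theorem,
$\max_{v\in K}\min_jq_j(v)=\min_\pi\max_{v\in K}\sum_j\pi_jq_j(v)\ge0$.
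\end{proof}

\begin{lemma}\label{lm:ext}
Let $(x_j,v_j,\varepsilon_j)\in\HH\times\HH\times\R_+$, $1\le j\le m$, satisfy
$\inner{x_i-x_j}{v_i-v_j}\ge-\varepsilon_i-\varepsilon_j$ for $i\ne j$. Then
some maximal monotone $T$ has $v_j\in T^{\varepsilon_j}(x_j)$ for all $j$.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_m$ be the standard basis of $\R^m$. The hypothesis says that
\[
 (x_j+v_j,\ 2\sqrt{\varepsilon_j}\,f_j)\mapsto x_j-v_j
\]
is a well-defined nonexpansive map from a subset of $\HH\times\R^m$ to $\HH$.
By the Kirszbraun-Valentine theorem \cite{Val}, it has a nonexpansive extension
$G$ to all of $\HH\times\R^m$. Define
\[
 T=\bigl\{\tfrac12\bigl(u+G(u,0),\ u-G(u,0)\bigr)\mid u\in\HH\bigr\}.
\]
This operator is monotone and $T+I$ is onto, so $T$ is maximal monotone. For
$(x,v)\in T$, nonexpansiveness gives
\[
 \norm{(x_j-v_j)-(x-v)}^2\le\norm{(x_j+v_j)-(x+v)}^2+4\varepsilon_j .
\]
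This is the inequality $\inner{x_j-x}{v_j-v}\ge-\varepsilon_j$.
\end{proof}

\end{document}
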